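# OPTIMAL CONCENTRATION BY CASCADES OF TIGHT FRAME CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep classifiers concentrate each class around its mean. For Gaussian mixtures with sparse centers, one tight frame soft-thresholding is known to remove most of the Gaussian variance, but it leaves the spread of the centers within each class. We determine how much of this spread a cascade of soft-thresholdings can remove. Up to a denoising term, the optimal trade-off between within-class variance and displacement of class means is given by an explicit convex program. It is reached at polynomial depth, and no cascade does better. This gives a necessary and sufficient condition for classes to collapse onto their means. When the condition holds strictly, the optimal error is exponentially small, and we compute its exponent. We also prove that three layers can strictly increase the Fisher ratio of any such mixture whose class means are not all equal.

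## 1 INTRODUCTION

In trained deep networks, within-class variability nearly vanishes while class means stay apart (Papyan et al., 2020). The paper *Tight Frame Contractions in Deep Networks*, published in revised form as Zarka et al. (2021), models this concentration with operators $F^T\rho F$, where $F$ is a tight frame and $\rho$ is a soft-thresholding. Its main theorem considers classes that are Gaussian mixtures in $\mathbb R^d$, with components of variance $\sigma^2$ and centers whose sorted coefficients decay like $r^{-s}$. After one layer, the within-class covariance and class means satisfy
$$\operatorname{Tr}(\overline\Sigma_W)\le 2\operatorname{Tr}(\Sigma_M)+O(\sigma^{2-1/s}\log d),\qquad \|\mu_c-\overline\mu_c\|^2=O(\sigma^{2-1/s}\log d),\tag{1}$$
where $\Sigma_M$ is the within-class covariance of the centers. We quote the exponent of the published version, which is stronger than the $1-2/s$ of the first version.

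A finer analysis of this operator cannot eliminate $\Sigma_M$. As $\sigma\to0$, the operator tends to the identity and $\operatorname{Tr}(\overline\Sigma_W)$ tends to $\operatorname{Tr}(\Sigma_M)$. The authors leave two problems open: to characterize variance reduction and mean separation over many layers, and to prove an increase of the Fisher ratio. We solve both for soft-thresholdings whose frames are adapted to the mixture. Our results concern optimal frames, not the frames found by gradient descent.

The closest other work is on approximation by 1-Lipschitz networks. Anil et al. (2019) and Murari et al. (2025) treat scalar functions. Goujon (2026) proves that ReLU networks with spectral norm constraints are dense among vector-valued contractions; see also Murari et al. (2026), and arXiv:2612.49038 for depth bounds. The principle that deep networks can approximate arbitrary contractions is thus known. Here we need a quantitative version for a more rigid architecture, with no bias, tied analysis and synthesis frames, and no linear operator between layers. We prove it directly.

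This paper makes three contributions.

- The term $\operatorname{Tr}(\Sigma_M)$ in (1) is replaced by the value of a convex program, with a matching lower bound for all cascades. Under a strict separation condition this value is zero, and the error decays exponentially in $\sigma^{-2}$ at a rate that we identify.
- The optimum is reached with a polynomial number of layers. For linearly independent centers, precision $\eta$ takes $O(1/\eta)$ layers, and this order cannot be improved.
- Three layers approach the largest Fisher ratio of any odd representation, which strictly exceeds that of the input.

Section 2 states the results on concentration and Fisher ratios. Section 3 describes the construction and studies its depth. All proofs are in the appendices.

## 2 CONCENTRATION WITH TIGHT FRAME CONTRACTIONS

### 2.1 CASCADES AND MIXTURES

A contraction is a 1-Lipschitz map for the Euclidean norm. A tight frame is a matrix $F$ with $F^TF=\mathrm{Id}$. We write $\rho_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$, applied to each coordinate.

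**Definition 2.1.** *A cascade of depth $L$ and width $D\ge d$ is an operator*
$$\Phi=R\,(F_L^T\rho_\lambda F_L)\cdots(F_1^T\rho_\lambda F_1)\,R^T,$$
*where $\lambda>0$, the $F_j$ are tight frames of $\mathbb R^D$ of any size, and $R:\mathbb R^D\to\mathbb R^d$ keeps the first $d$ coordinates.*

The operator $R^T$ only appends zeros, and it disappears if $D=d$. Every cascade is an odd contraction.

**Mixture model** There are $C$ equiprobable classes $x_c$, with densities
$$p_c=\sum_k\pi_{c,k}\,\mathcal N(\mu_{c,k},\sigma^2\mathrm{Id}),\tag{2}$$
means $\mu_c$, and $N$ components in total. The average of the class covariances is $\Sigma_W$, and the covariance of the class means is $\Sigma_B$. A bar denotes the same quantities after applying $\Phi$.

For a component $i=(c,k)$ we write $z_i=\mu_{c,k}$, $c(i)=c$ and $w_i=\pi_{c,k}/C>0$. We set $B=\max_i\|z_i\|$ and suppose that $B>0$. Then $\operatorname{Tr}(\Sigma_M)=\sum_iw_i\|z_i-\mu_{c(i)}\|^2$.

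**Admissible centers** We call $y_1,\dots,y_N\in\mathbb R^d$ *admissible* if
$$\|y_i-y_j\|\le\|z_i-z_j\|\quad\text{and}\quad\|y_i+y_j\|\le\|z_i+z_j\|\qquad\text{for all }i,j.\tag{3}$$
With $\overline y_c=\sum_k\pi_{c,k}\,y_{c,k}$, define
$$V(\delta)=\min\Big\{\sum_iw_i\|y_i-\overline y_{c(i)}\|^2\ :\ y\text{ admissible},\ \max_c\|\overline y_c-\mu_c\|\le\delta\Big\}.\tag{4}$$
This is a convex program over a compact set. The function $V$ is convex, nonincreasing and lower semicontinuous, hence continuous on $[0,\infty)$. Taking $y=z$ shows that $V(0)\le\operatorname{Tr}(\Sigma_M)$.

### 2.2 OPTIMAL VARIANCE REDUCTION

Our main theorem shows that $V$ governs the variance reduction of deep cascades. It only uses the upper half of the sparsity hypothesis behind (1).

**Theorem 2.1.** *Consider the model (2) with $d\ge2$. Suppose that for some tight frame $F$ and some $s>1/2$, the coefficient of rank $r$ of each $Fz_i$ has amplitude at most $a\,r^{-s}$. Let*
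$$\epsilon_\sigma^2=\sigma^2+\frac{2s}{2s-1}\,a^{1/s}\big(\sigma^2(1+2\log d)\big)^{1-\frac1{2s}}.$$
*For all $\delta\ge0$ and $0<\eta<1$, there is a cascade of width $\max(d,3N)$, and of depth polynomial in $N$ and $1/\eta$, such that*
$$\operatorname{Tr}(\overline\Sigma_W)^{1/2}\le V(\delta)^{1/2}+\epsilon_\sigma+\eta B,\qquad \max_c\|\mu_c-\overline\mu_c\|\le\delta+\epsilon_\sigma+\eta B.\tag{5}$$
*Conversely, with no sparsity hypothesis, every cascade with $\max_c\|\mu_c-\overline\mu_c\|\le\delta$ satisfies*
$$\operatorname{Tr}(\overline\Sigma_W)\ge V(\delta).\tag{6}$$

Since $V$ is continuous, the two bounds meet as $\sigma$ and $\eta$ tend to $0$. To compare with (1), take $\delta=0$, $\eta B\le\epsilon_\sigma$ and $\sigma\le1$. Then
$$\operatorname{Tr}(\overline\Sigma_W)\le2V(0)+8\epsilon_\sigma^2,\qquad\|\mu_c-\overline\mu_c\|^2\le4\epsilon_\sigma^2,\qquad \epsilon_\sigma^2=O\big(\sigma^{2-1/s}(\log d)^{1-\frac1{2s}}\big).$$
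The smaller power of $\log d$ comes from the classical risk bound of Donoho & Johnstone (1994). The new point is that $\operatorname{Tr}(\Sigma_M)$ is replaced by its optimal value $V(0)$.

**Collapse** By (4), $V(0)=0$ if and only if
$$\|\mu_c\pm\mu_{c'}\|\le\|\mu_{c,k}\pm\mu_{c',k'}\|\qquad\text{for all }c,k,c',k',\tag{7}$$
with the same sign on both sides. This is therefore the exact condition under which cascades can collapse all classes onto their means as $\sigma\to0$.

Suppose that some $\mu_c$ is nonzero. We measure the slack in (7), and the separation of centers, by
$$g=\min\big(\|z_i\pm z_j\|-\|\mu_{c(i)}\pm\mu_{c(j)}\|\big),\qquad\Delta=\min\|z_i\pm z_j\|.$$
Both minima run over the pairs $i,j$ and the signs for which $\mu_{c(i)}\pm\mu_{c(j)}\ne0$. The next theorem shows that if $g>0$ then the power law in (1) becomes an exponential, with no sparsity hypothesis.

**Theorem 2.2.** *Let $\mathcal E_\sigma$ be the infimum of $\operatorname{Tr}(\overline\Sigma_W)+\operatorname{Ave}_c\|\mu_c-\overline\mu_c\|^2$ over all cascades. If $g>0$ then*
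$$\mathcal E_\sigma\le4NB^2e^{-g^2/(8\sigma^2)}\quad\text{for all }\sigma>0,\qquad\text{and}\qquad\lim_{\sigma\to0}\sigma^2\log\mathcal E_\sigma=-\frac{g^2}8.$$

For example, take unit centers with $|\langle z_i,z_j\rangle|\le1/8$ for $i\neq j$, and at least four equiprobable components per class. Then $\|\mu_c\|^2\le11/32$, so $\operatorname{Tr}(\Sigma_M)\ge21/32$, and the variance bound in (1) exceeds $1$ for every $\sigma$. However, $g\ge\sqrt{7/4}-\sqrt{11/8}>1/7$, so a cascade makes both errors exponentially small. We do not claim polynomial depth in Theorem 2.2.

**Fisher ratios** To allow singular covariances, we define the Fisher ratio by
$$J(\Phi)=\sup_{t>0}\ C^{-1}\operatorname{Tr}\big((\overline\Sigma_W+t\,\mathrm{Id})^{-1}\overline\Sigma_B\big).$$
It is the usual ratio when $\overline\Sigma_W$ is invertible. Let $J^*$ be the supremum of $J(\Psi)$ over all odd square-integrable maps $\Psi:\mathbb R^d\to\mathbb R^d$. Since $J$ is invariant to scaling, class means need not be preserved, and a bounded depth suffices.

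**Theorem 2.3.** *For every mixture (2) with $\Sigma_B\ne0$, the supremum of $J$ over cascades of depth $3$ and width $2d$ equals $J^*$, and $J^*>J(\mathrm{Id})$. If $\Delta>0$ then*
$$J^*\ge C^{-1}\Big(\frac{\operatorname{Tr}(\Sigma_B)^{1/2}}{2B\sqrt N}\,e^{\Delta^2/(16\sigma^2)}-1\Big)_+^2.\tag{8}$$

In comparison, $J(\mathrm{Id})\le\operatorname{Tr}(\Sigma_B)/(C\sigma^2)$, because $\Sigma_W\succeq\sigma^2\mathrm{Id}$. The proof of the strict increase adapts to odd maps the classical link between discriminant analysis and posterior probabilities (see Webb & Lowe, 1990).

## 3 DEPTH OF FRAME CONTRACTION CASCADES

### 3.1 MOVING CENTERS BY SOFT-THRESHOLDING

The cascade of Theorem 2.1 begins with the denoising layer of Zarka et al. (2021). The remaining layers move the centers to a solution of (4). The following theorem shows that (3) is the only obstruction to such a displacement.

**Theorem 3.1.** *Let $z_1,\dots,z_N\in\mathbb R^d$ have norms at most $B$, let $y$ be admissible, and let $0<\eta<1$. For every sufficiently small $\lambda$, there is a cascade of width $\max(d,3N)$ and depth $O(N^{12}\eta^{-7})$ such that*
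$$\max_i\|\Phi(z_i)-y_i\|\le\eta B.$$
*If the Gram matrix of the $z_i$, after removing repetitions up to sign, is at least $\kappa^{-1}B^2\,\mathrm{Id}$, then depth $O(\kappa^2N^2/\eta)$ suffices. The implied constants are absolute.*

Let $G$ and $H$ be the Gram matrices of $z$ and $y$. For independent centers, the cascade passes through configurations with Gram matrices $\alpha G+\beta H$, where $\alpha$ decreases to $0$ and $\alpha+\beta$ stays close to $1$. This is the leapfrog path of discrete geometry (Alexander, 1985; Bezdek & Connelly, 2002).

The main step is to follow this path with soft-thresholdings. We build one frame vector per center, on which that center is above the threshold and no other center is. The coefficients below the threshold are free parameters. Condition (3) is exactly what allows them to be chosen so that the Gram matrix moves in the direction $H-G$. If $y_i=\mu_{c(i)}$, the within-class variance of the centers along the path is $\alpha\operatorname{Tr}(\Sigma_M)$, so the concentration is progressive.

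### 3.2 A LOWER BOUND ON DEPTH

A product of $L$ tight frame soft-thresholdings is an averaged operator (Hasannasab et al., 2020; Hertrich et al., 2021). We use this to show that no fixed depth gives Theorem 2.1, even with frames adapted to the mixture.

**Proposition 3.2.** *Let $e_1,e_2$ be orthonormal. Let one class have equiprobable centers $e_2$ and $2e_1-e_2$, and let a second class have the opposite centers. Then $\operatorname{Tr}(\Sigma_M)=2$ and $V(0)=0$. For every $\sigma$, every cascade of depth $L$ satisfies*
$$\operatorname{Tr}(\overline\Sigma_W)^{1/2}+\max_c\|\mu_c-\overline\mu_c\|\ge\frac1{L+1}.$$

These centers are sparse, and they are independent up to sign. The order $1/\eta$ in the second part of Theorem 3.1 is thus optimal.

## 4 CONCLUSION

Cascading tight frame soft-thresholdings reduces the variability of mixture centers, which denoising alone leaves in place. At small noise, the achievable reduction is exactly described by the convex program (4). Classes can collapse onto their means precisely under condition (7), and suitable frames increase every nonzero Fisher ratio.

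Several questions remain. The depth exponents for dependent centers are not optimized, and our construction appends zeros when $3N>d$. We do not know whether the exponent of Theorem 2.2 is reached at polynomial depth, or whether training finds such frames.

## A PROOF OF THEOREM 3.1

By scaling we take $B=1$. We work in $\mathbb R^D$ with $D=\max(d,3N)$, and identify $x\in\mathbb R^d$ with $R^Tx$.

### A.1 LAYERS AND GRAM MATRICES

We call *layer* any map
$$T(x)=\sum_{m=1}^qf_m\,\rho_{\tau_m}(\langle x,f_m\rangle),\qquad\text{with }\sum_mf_mf_m^T\preceq\mathrm{Id}\text{ and }\tau_m\ge0.$$
Layers are odd contractions. Every symmetric matrix $0\preceq P\preceq\mathrm{Id}$ is a layer with zero thresholds.

**Lemma A.1.** *For every layer $T$ and all $r,\lambda>0$, there is a tight frame $F$ such that $\|F^T\rho_\lambda Fx-T(x)\|\le\lambda\sqrt q$ for $\|x\|\le r$. If $\sum_mf_mf_m^T=\mathrm{Id}$, the bound holds for all $x$.*

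*Proof.* If needed, complete $(f_m)$ into a tight frame and give the new vectors the threshold $r$. Their norms are at most $1$, so they contribute nothing on the ball, even if their thresholds are increased.

Replace each $f_m$ by $n_m=\lfloor\tau_m^2/\lambda^2\rfloor+1$ copies of $f_m/\sqrt{n_m}$. The frame remains tight. With threshold $\lambda$, these copies together contribute $f_m\,\rho_{\lambda\sqrt{n_m}}(\langle x,f_m\rangle)$. Since $\tau_m\le\lambda\sqrt{n_m}\le\tau_m+\lambda$, each of the $q$ original coefficients changes by at most $\lambda$. The synthesis operator has norm at most $1$, which gives the bound. ∎

All these maps are contractions that send the ball into itself, so errors at most add under composition. It therefore suffices to construct a product of layers.

For $n\times n$ Gram matrices with $n\le N$, write $G\to_LG'$ if any $n$ points of $\mathbb R^D$ with Gram matrix $G$ can be sent by $L$ layers to points with Gram matrix $G'$. Two configurations with the same Gram matrix differ by an orthogonal map, and an orthogonal conjugate of a layer is a layer. It is thus enough to check this property on one configuration.

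**Lemma A.2.** *If $0\preceq G'\preceq G$ then $G\to_1G'$.*

*Proof.* Take $Z,Z'\in\mathbb R^{D\times n}$ with Gram matrices $G,G'$. The map $Zv\mapsto Z'v$ is a well-defined linear contraction on the range of $Z$. Extend it by zero on the orthogonal complement, and call it $A$. Then $P=(A^TA)^{1/2}$ is a layer, and $PZ$ has Gram matrix $G'$. ∎

### A.2 ONE STEP TOWARDS THE TARGET

If $G$ and $H$ are the Gram matrices of $z$ and $y$, and $K=G-H$, then (3) reads
$$2|K_{ij}|\le K_{ii}+K_{jj}\qquad\text{for all }i,j.\tag{9}$$

**Lemma A.3.** *Let $G\succeq\kappa^{-1}\mathrm{Id}$ with $G_{ii}\le1$, let $H\succeq0$, and suppose that (9) holds. Set $\chi=2\kappa^2n^2$. For $\alpha,\beta\ge0$ and $0<\gamma\le1/(2\kappa n)$,*
$$\alpha G+\beta H\ \to_2\ \alpha(1-\gamma-\chi\gamma^2)\,G+(\beta+\alpha\gamma)\,H.$$

*Proof.* Since $\kappa\ge1$, both $\gamma$ and $\chi\gamma^2$ are at most $1/2$, so the right-hand side is positive semidefinite. The case $\alpha=0$ is trivial.

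Define a symmetric matrix $S$ by $S_{ii}=1$ and $S_{ij}=2K_{ij}/(K_{ii}+K_{jj})$ for $i\ne j$, with $0/0=0$. By (9), $|S_{ij}|\le1$, so $\|S\|\le n$. Also $0\le K_{ii}\le1$. Set
$$W=\frac{\operatorname{diag}(K_{ii})}{4\kappa},\qquad\tau=2\kappa\gamma\le\frac1n,\qquad M=\mathrm{Id}+\tau S.$$
Then $\|M\|\le2$ and $\tau(WS+SW)=\gamma K$.

Let $x_j$ be the columns of $X=G^{1/2}$, and let $v_i$ be the columns of $X^{-1}M$. The matrix
$$Q=\sum_iW_{ii}v_iv_i^T=X^{-1}MWMX^{-1}$$
has norm at most $\kappa\cdot4\cdot(4\kappa)^{-1}=1$. Hence
$$T(x)=(\mathrm{Id}-Q)x+\sum_iW_{ii}\,v_i\,\rho_\tau(\langle x,v_i\rangle)$$
is a layer of $\mathbb R^n$. Its nonlinear part has vectors $\sqrt{W_{ii}}\,v_i$ and thresholds $\sqrt{W_{ii}}\,\tau$.

We have $\langle x_j,v_i\rangle=M_{ij}$. This equals $1+\tau$ if $i=j$, and $\tau S_{ij}\in[-\tau,\tau]$ otherwise. In both cases $M_{ij}-\rho_\tau(M_{ij})=\tau S_{ij}$. The points $T(x_j)$ are therefore the columns of
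$$X'=X-\tau X^{-1}MWS.$$
Dropping a positive semidefinite term gives
$$X'^TX'\succeq G-\tau(MWS+SWM)=G-\gamma K-2\tau^2SWS.$$
Moreover $2\tau^2SWS\preceq2\kappa n^2\gamma^2\,\mathrm{Id}\preceq\chi\gamma^2G$. Thus
$$X'^TX'\succeq(1-\gamma-\chi\gamma^2)G+\gamma H.$$

Realize $\alpha G+\beta H$ in $\mathbb R^{2n}\subset\mathbb R^D$ by stacking $\sqrt\alpha X$ and $\sqrt\beta H^{1/2}$. Apply $\sqrt\alpha\,T(\cdot/\sqrt\alpha)$ to the first block and the identity to the second. This is a layer, since the scaling only changes thresholds. It produces the Gram matrix $\alpha X'^TX'+\beta H$, and Lemma A.2 concludes. ∎

### A.3 INDEPENDENT CENTERS

By (3), $z_j=\pm z_i$ forces $y_j=\pm y_i$, so we can discard repetitions. Suppose that the remaining $n$ centers satisfy $G\succeq\kappa^{-1}\mathrm{Id}$.

**Reaching the Gram matrix** Let $l_0=\lceil4\kappa n\rceil$ and $l_1=\lceil2(4\chi+l_0)/\eta\rceil$. Starting from $(\alpha,\beta)=(1,0)$, apply Lemma A.3 with $\gamma=2/l$ for $l=l_1,l_1-1,\dots,l_0+1$.

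Since $1-2/l\le(1-1/l)^2$, we have $\alpha\le(l/l_1)^2$ before step $l$. This step decreases $\alpha+\beta$ by $\alpha\chi\gamma^2\le4\chi/l_1^2$. At the end $\alpha\le(l_0/l_1)^2$, so
$$1\ge\beta\ge1-\frac{4\chi+l_0}{l_1}\ge1-\frac\eta2.$$
Lemma A.2 then gives the Gram matrix $\beta H$. The centers are now at $\sqrt\beta\,Uy_i$ for some orthogonal $U$.

**Removing the rotation** We use slowly rotating projections, as in Aharonov & Vardi (1980). Let $E$ be the span of the $y_i$. If two linear isometries $U',U'':E\to\mathbb R^D$ have orthogonal ranges, then $U_\theta=\cos\theta\,U'+\sin\theta\,U''$ is an isometry. The orthogonal projection on the range of $U_{\theta'}$ sends $U_\theta y$ to $\cos(\theta'-\theta)\,U_{\theta'}y$. Hence $k$ projections send $U'y$ to $\cos^k(\frac\pi{2k})\,U''y$, where $\cos^k(\frac\pi{2k})\ge1-\frac{\pi^2}{8k}$.

Since $D\ge3n$, some isometry of $E$ has a range orthogonal to both $UE$ and $E$. We go from $U$ to this isometry, and then to the inclusion of $E$, with $k=\lceil5/\eta\rceil$ each time.

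In total, $O(\kappa^2n^2/\eta)$ layers send each $z_i$ to $b\,y_i$, with $1-\eta\le b\le1$. Replacing $\eta$ by $\eta/2$ and applying Lemma A.1 proves the second statement of the theorem.

### A.4 ARBITRARY CENTERS

Choose a maximal subfamily, relabeled $z_1,\dots,z_n$, such that $\|z_i\|\ge\eta$ and $\|z_i\pm z_j\|\ge\eta$ for $i\ne j$. Every other center is within $\eta$ of $0$ or of some $\pm z_i$. If $n=0$, the zero layer suffices. Otherwise we make this subfamily independent with two layers.

**A separating direction** We use the argument of Bang (1951). Normalize the $n^2$ vectors $z_i$ and $z_i\pm z_j$, $i<j$, into unit vectors $u_l$. Choose their signs so that $v=\sum_lu_l$ has maximal norm. Then $\|v-2u_l\|\le\|v\|$, which gives $\langle v,u_l\rangle\ge1$. Also $\|v\|\le n^2$.

Let $u=v/\|v\|$. After changing the signs of some pairs $(z_i,y_i)$ and reordering, the numbers $t_i=\langle z_i,u\rangle$ and $t_0=0$ satisfy $t_i-t_{i-1}\ge\eta/n^2$.

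**Lifting** Define the odd contraction
$$\psi(x)=n^{-1/2}\big(\rho_{t_{j-1}}(\langle x,u\rangle)\big)_{j\le n}.$$
For $b\in\mathbb R^n$, let $f(t)=\sum_jb_j(t-t_{j-1})_+$. Then $f(0)=0$ and $f(t_i)=\sqrt n\,\langle b,\psi(z_i)\rangle$. The slope of $f$ on $[t_{j-1},t_j]$ is $b_1+\dots+b_j$. Taking differences twice gives
$$\|b\|\le\frac{4n^2}\eta\Big(\sum_if(t_i)^2\Big)^{1/2}.$$
The square matrix with columns $\psi(z_i)$ thus has Gram matrix at least $\eta^2(16n^5)^{-1}\mathrm{Id}$.

Let $P:\mathbb R^D\to\mathbb R^n$ be a linear contraction which is isometric on the span of $z_1,\dots,z_n$. Apply the linear contraction
$$x\mapsto\big(\sqrt{1-\eta}\,Px,\ \sqrt{\eta/n}\,\langle x,u\rangle(1,\dots,1)\big)\in\mathbb R^{2n}.$$
Then threshold coordinate $j$ of the second block at $\sqrt{\eta/n}\,t_{j-1}$. By Lemma A.2, two layers reach the Gram matrix of the resulting points
$$\tilde z_i=\big(\sqrt{1-\eta}\,Pz_i,\ \sqrt\eta\,\psi(z_i)\big).$$
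These points have norms at most $1$. Their Gram matrix is at least $\kappa^{-1}\mathrm{Id}$ with $\kappa=16n^5\eta^{-3}$, and the targets $\sqrt{1-\eta}\,y_i$ are admissible for them.

Section A.3 now gives $O(n^{12}\eta^{-7})$ layers whose error on the subfamily is at most $2\eta$. Their product is an odd contraction and $y$ satisfies (3), so the error on any other center is at most $4\eta$. Replacing $\eta$ by $\eta/5$ and applying Lemma A.1 finishes the proof. ∎

## B PROOF OF THEOREM 2.1

From now on, $\xi$ is a standard Gaussian vector and $\zeta$ is a standard Gaussian scalar with density $\varphi$.

**Denoising layer** We recall the computation of Donoho & Johnstone (1994). Let $\lambda_0=\sigma\sqrt{2\log d}$ and $T_0=F^T\rho_{\lambda_0}F$. A nonzero row $f_m$ of $F$ carries noise of standard deviation $\sigma_m=\sigma\|f_m\|\le\sigma$, and $\sum_m\sigma_m^2=d\sigma^2$.

The risk $r_m(\theta)=\mathbb E(\rho_{\lambda_0}(\theta+\sigma_m\zeta)-\theta)^2$ is even and tends to $\sigma_m^2+\lambda_0^2$ at infinity. Its derivative is $2\theta\,\mathbb P(|\theta+\sigma_m\zeta|\le\lambda_0)$, and
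$$r_m(0)=2\sigma_m^2\int_0^\infty t^2\varphi(t+\lambda_0/\sigma_m)\,dt\le\sigma_m^2e^{-\lambda_0^2/(2\sigma_m^2)}\le\sigma_m^2/d.$$
Hence $r_m(\theta)\le\sigma_m^2/d+\min(\theta^2,\sigma^2+\lambda_0^2)$. Since $z_i=F^TFz_i$ and $\|F^T\|=1$,
$$\mathbb E\|T_0(z_i+\sigma\xi)-z_i\|^2\le\sigma^2+\int_0^\infty\min(a^2t^{-2s},\sigma^2+\lambda_0^2)\,dt=\epsilon_\sigma^2.$$

**Upper bound** Let $y$ solve (4), and take the cascade of Theorem 3.1 with precision $\eta/2$. For small $\lambda$, Lemma A.1 approximates $T_0$ within $\eta B/2$ on all of $\mathbb R^d$. Complete that frame with the canonical vectors of the $D-d$ appended coordinates, and insert it as a first layer. The resulting cascade satisfies
$$\big(\mathbb E\|\Phi(z_i+\sigma\xi)-y_i\|^2\big)^{1/2}\le\epsilon_\sigma+\eta B\qquad\text{for all }i.$$
Averaging over a class gives $\|\overline\mu_c-\overline y_c\|\le\epsilon_\sigma+\eta B$, which proves the bound on means. Since the mean minimizes the quadratic error, Minkowski's inequality gives
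$$\operatorname{Tr}(\overline\Sigma_W)^{1/2}\le\Big(\sum_iw_i\,\mathbb E\|\Phi(z_i+\sigma\xi)-\overline y_{c(i)}\|^2\Big)^{1/2}\le V(\delta)^{1/2}+\epsilon_\sigma+\eta B.$$

**Lower bound** If $\Phi$ is an odd contraction, then so is $z\mapsto\mathbb E\,\Phi(z+\sigma\xi)$. The points $y_i=\mathbb E\,\Phi(z_i+\sigma\xi)$ are therefore admissible, and $\overline y_c=\overline\mu_c$. By Jensen's inequality,
$$\operatorname{Tr}(\overline\Sigma_W)\ge\sum_iw_i\|y_i-\overline y_{c(i)}\|^2\ge V(\delta).\qquad∎$$

## C PROOF OF THEOREM 2.2

Set $\nu_i=\mu_{c(i)}$, and introduce signed indices by $z_{-i}=-z_i$ and $\nu_{-i}=-\nu_i$. For an odd map $\Psi$, let $r_i=\mathbb E\|\Psi(z_i+\sigma\xi)-\nu_i\|^2$, so that $r_{-i}=r_i$. The quantity to minimize is
$$\mathcal E(\Psi)=\operatorname{Tr}(\overline\Sigma_W)+\operatorname{Ave}_c\|\mu_c-\overline\mu_c\|^2=\sum_{i=1}^Nw_ir_i.$$

**Reduction to odd contractions** Let $\Psi$ be an odd contraction. Its values on a finite net of a ball are admissible. By Theorem 3.1 and the Lipschitz property, cascades approximate $\Psi$ uniformly on any ball. All these maps are bounded by $\|x\|$, so they also approximate $\Psi$ in $L^2$ of the mixture. Thus $\mathcal E_\sigma$ is the infimum of $\mathcal E$ over all odd contractions.

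**Upper bound** For signed indices with $\nu_i\ne\nu_j$, let $u_{ij}=(z_j-z_i)/\|z_j-z_i\|$. Define
$$\Omega_i=\{x:\langle x-z_i,u_{ij}\rangle<g/2\ \text{ whenever }\nu_j\ne\nu_i\}.$$
If $x\in\Omega_i$, $x'\in\Omega_j$ and $\nu_i\ne\nu_j$, then
$$\|x'-x\|\ge\langle x'-x,u_{ij}\rangle>\|z_i-z_j\|-g\ge\|\nu_i-\nu_j\|.$$
The map equal to $\nu_i$ on each $\Omega_i$ is therefore a well-defined contraction.

By the theorem of Kirszbraun (1934), a contraction from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to a contraction of $\mathbb R^d$. Project the values of this extension on the ball of radius $B$, and take the odd part. Since $\Omega_{-i}=-\Omega_i$, this gives an odd contraction $\Psi$ with $\|\Psi\|\le B$ and $\Psi=\nu_i$ on $\Omega_i$.

Each $\Omega_i$ has at most $2N$ constraints, and $\mathbb P(\zeta\ge t)\le\frac12e^{-t^2/2}$ for $t\ge0$. Hence
$$r_i\le4B^2\,\mathbb P(z_i+\sigma\xi\notin\Omega_i)\le4NB^2e^{-g^2/(8\sigma^2)}.$$

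**Lower bound** Let the signed pair $i,j$ attain $g$, and let $b=\|\nu_i-\nu_j\|>0$. With $\zeta=\langle\xi,u_{ij}\rangle$, couple the two components by reflection:
$$x=z_i+\sigma\xi,\qquad x'=z_j+\sigma(\xi-2\zeta u_{ij}).$$
Then $\|x-x'\|=|g+b-2\sigma\zeta|$. Fix $0<t<b$. On the event $g+t\le2\sigma\zeta\le g+b$, we have $\|x-x'\|\le b-t$. Every contraction then satisfies
$$\|\Psi(x)-\nu_i\|+\|\Psi(x')-\nu_j\|\ge t.$$
So $r_i+r_j$ is at least $t^2/2$ times the probability of this event, and
$$\mathcal E_\sigma\ge\frac{t^2}4\,\min_lw_l\ \mathbb P(g+t\le2\sigma\zeta\le g+b).$$
It follows that $\liminf_{\sigma\to0}\sigma^2\log\mathcal E_\sigma\ge-(g+t)^2/8$. Letting $t\to0$ concludes. ∎

## D PROOF OF THEOREM 2.3

Let $p=\operatorname{Ave}_cp_c$ and $q(x)=(p(x)+p(-x))/2$. Odd functions have the same inner products in $L^2(p)$ and in $L^2(q)$. The ratio $J$ is invariant to scaling. It is lower semicontinuous in $L^2(p)$, as a supremum of continuous functions.

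**Three layers suffice** Hornik (1991, Theorem 1) proves that if $h$ is bounded and nonconstant, then the functions $h(\langle x,v\rangle-t)$ span a dense subspace of $L^2$ of any finite measure. Apply this to $q$ and $h(t)=t-\rho_1(t)$, and take odd parts. An odd, continuous, piecewise linear function with finitely many knots is a linear combination of functions $\rho_\tau$ with $\tau\ge0$. Hence the finite sums
$$\Psi_0(x)=\sum_mb_m\,\rho_{\tau_m}(\langle x,v_m\rangle),\qquad b_m,v_m\in\mathbb R^d,$$
are dense among odd square-integrable maps.

For small $\theta>0$, the vectors $\theta(v_m,b_m)\in\mathbb R^{2d}$ with thresholds $\theta\tau_m$ define a layer. It sends $(x,0)$ to a vector whose second block is $\theta^2\Psi_0(x)$. Project on the second block, and then on the diagonal $\{(v,v)\}$. The first block is now $\theta^2\Psi_0(x)/2$.

By Lemma A.1 and dominated convergence, this map is an $L^2$ limit of cascades of depth $3$. Scale invariance and semicontinuity show that the supremum of $J$ over these cascades is $J^*$.

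**Strict increase** The functions $\phi_c(x)=(p_c(x)-p_c(-x))/(2q(x))$ are odd and bounded by $C$. Every odd $f\in L^2(q)$ satisfies $\mathbb Ef(x_c)=\int f\phi_c\,q$.

Let $\Psi$ be the orthogonal projection in $L^2(q)$ of the identity map on the span of the $\phi_c$, coordinate by coordinate. It has class means $\mu_c$. By orthogonality,
$$\overline\Sigma_W=\Sigma_W-\Gamma,\qquad\Gamma=\mathbb E\big[(x-\Psi(x))(x-\Psi(x))^T\big].$$
The map $\Psi$ is bounded, whereas no nonzero linear form is essentially bounded under $p$. Hence $\Gamma\succ0$. For small $t$ we get $(\overline\Sigma_W+t\,\mathrm{Id})^{-1}\succ\Sigma_W^{-1}$. Since $\overline\Sigma_B=\Sigma_B\ne0$, this gives $J(\Psi)>J(\mathrm{Id})$.

**Proof of (8)** Define the cells $\Omega_i$ of Appendix C with $\Delta$ in place of $g$. Cells with different $\nu_i$ are disjoint. Let $\Psi=\nu_i$ on $\Omega_i$, and $\Psi=0$ elsewhere. This map is odd, and the same union bound gives $\mathcal E(\Psi)\le\omega^2$, where $\omega^2=4NB^2e^{-\Delta^2/(8\sigma^2)}$. Thus
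$$\overline\Sigma_W\preceq\omega^2\,\mathrm{Id},\qquad\operatorname{Tr}(\overline\Sigma_B)^{1/2}\ge\operatorname{Tr}(\Sigma_B)^{1/2}-\omega,$$
which implies (8). ∎

## E PROOF OF PROPOSITION 3.2

The class means are $\pm e_1$, and each center is at distance $\sqrt2$ from its class mean. Sums of two centers of the first class have norms $2$, $2$ and $2\sqrt5$. Hence (7) holds and $V(0)=0$.

Since $\rho_\lambda$ is nondecreasing and 1-Lipschitz, each $T=F^T\rho_\lambda F$ satisfies
$$\|T(x)-T(x')\|^2\le\langle T(x)-T(x'),x-x'\rangle.$$
Let $h_l\in\mathbb R^D$ be the difference between the images of two inputs after $l$ layers. Then $\|h_l\|^2+\|h_l-h_{l-1}\|^2\le\|h_{l-1}\|^2$. Summing and applying the Cauchy–Schwarz inequality gives $\|h_L\|^2+\|h_L-h_0\|^2/L\le\|h_0\|^2$. Equivalently,
$$\Big\|h_L-\frac{h_0}{L+1}\Big\|\le\frac L{L+1}\|h_0\|.$$

Take the inputs $e_2+\sigma\xi$ and $\sigma\xi$, so that $h_0=e_2$. By oddness, $\mathbb E\,\Phi(\sigma\xi)=0$. The point $y=\mathbb E\,\Phi(e_2+\sigma\xi)$ therefore satisfies $\langle y,e_1\rangle\le L/(L+1)$, so $\|y-\mu_1\|\ge1/(L+1)$.

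By symmetry, the four transformed component means are all at distance $\|y-\overline\mu_1\|$ from their class means. Hence $\|y-\overline\mu_1\|^2\le\operatorname{Tr}(\overline\Sigma_W)$, and the triangle inequality concludes. ∎
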